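# Inertial Navigation with Gyroscope Bias and Discrete Position Fixes Has No Universal Contracting Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strapdown inertial navigation with constant unknown sensor biases and discrete position fixes. We prove that no continuous time-invariant observer on $\mathbb R^N$ with uniformly ultimately bounded state, and hence no contracting observer, converges globally along every uniformly observable motion. This holds for every $N$, however small the bound on the gyroscope bias. Such an observer does exist when the gyroscope bias is known. For bounded motions with a prescribed observability window $L$ and margin $\mu$, there is a contracting observer of order $O(L\log^3(2L/\mu))$. Continuous time-varying observers escape the obstruction, but must trade order against settling time. For a bias about one axis and suitable windows of length $O(\log\log(1/\mu))$, the optimal product of the two is $(\log(1/\mu))^{1+o(1)}$. The motions used in the lower bounds are smooth, but their margins are very small.

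## 1 Introduction

This paper establishes a limit on what finite-dimensional observers can achieve in inertial navigation when the gyroscope is biased and position is only sampled. It also constructs contracting observers [1] that show where the limit lies.

The system is the strapdown model with constant corrections $b$ and $c$ to the measured turn rate $\omega$ and specific force $\gamma$,

$$
\dot R=R\,[\omega+b]_\times,\qquad \dot v=R(\gamma+c)-ge_3,\qquad \dot r=v,\qquad \dot b=\dot c=0 . \tag{1}
$$

Here $R\in SO(3)$, $g\ge0$, and $[a]_\times$ is the cross product with $a$. The signals $\omega,\gamma$ are available continuously. Position is available through the fixes $y_n=r(n)$, the sampling period being the unit of time.

Zhao and Slotine [2] treated the bias-free problem, with discrete fixes of attitude and position, by a hierarchy of contracting observers. The topology of $SO(3)$ obstructs global convergence on the group itself [3], but this obstruction disappears when the observer evolves in a larger Euclidean space [4, 5]. Without biases, position-aided navigation now has almost global observers [6], and global ones obtained by linear embedding [5]. With a gyroscope bias, the guarantees we know of are local [7], semi-global [5, 8], or based on continuous attitude or vector measurements [9, 10]. The bias is known to destroy the group-affine structure [5, 11], but that only rules out one design method.

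One would like an analogue of the Kalman filter: a single observer, of fixed order, that converges from every initial condition whenever the motion is observable. For autonomous nonlinear systems, an order depending only on the state and output dimensions suffices [12]. We show that for (1) no order suffices, within the class of continuous time-invariant observers with ultimately bounded Euclidean state. This obstruction therefore cannot be removed by enlarging the Euclidean space. The classical non-existence theorems for finite-dimensional filters [13] concern exact conditional statistics. Here only asymptotic convergence on noise-free data is required, and we know of no earlier lower bound of this kind for inertial navigation.

Several ideas in the proof come from elsewhere. Lower bounds for continuous encodings by the Borsuk–Ulam theorem appear in [14], products of spheres are used in [15], and exchanging inputs that produce the same message is standard in communication complexity [16]. Addressing many rotation rates with one input is familiar from ensemble control [17]. Our fixed point lemma is an antipodal version of Browder's asymptotic fixed point theorem [18].

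Section 2 proves the impossibility theorem. Section 3 gives a lower bound for time-varying observers, and constructs observers when the observability margin is known, when the gyroscope bias is known, and when a schedule is allowed. Section 4 gives a numerical illustration and Section 5 concludes. The Appendix states the facts we quote from topology and analysis.

## 2 Basic Result

Fix $0<B\le1$ and $D\ge g+1$. The gyroscope bias is known to lie in a set $\mathcal B$ of dimension $q$. This is either the ball $|b|\le B$ (so $q=3$) or its intersection with the $e_3$ axis (so $q=1$). The letter $C$ denotes constants depending only on $B,D,g$.

Write $x=(R,v,r,b,c)\in\mathbb R^{21}$. A *motion* is a solution of (1) for $t\ge0$ with $b\in\mathcal B$ and $|\omega|,|\gamma|,|c|,|v|,|r|\le D$. It is *$(L,\mu)$-observable* if

$$
\max_{n\le i\le n+L}|r'(i)-r(i)|\ \ge\ \mu\,|x'(n)-x(n)| \tag{2}
$$

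for every integer $n\ge0$ and every solution $x'$ with the same inputs, $b'\in\mathcal B$ and $|c'|\le D$. It is *uniformly observable* if this holds for some $L$ and some $\mu>0$. This is the usual type of hypothesis in moving-window estimation [19]. It excludes both distant and infinitesimal ambiguities.

Let $u_n$ be the record of $(\omega,\gamma)$ on $[n,n+1]$, with the supremum norm. An *observer of order $N$* is a recursion

$$
z_{n+1}=F(z_n,u_n,y_{n+1}),\qquad \hat x_n=H(z_n),\qquad z_n\in\mathbb R^N . \tag{3}
$$

The map $F$ is continuous and is defined for all data $(u,y)$ within the bounds above, consistent or not. The readout $H$ is arbitrary. A locally Lipschitz, forward complete differential equation with a continuous reset at each fix has this form. Only the memory carried from one fix to the next is counted.

The observer is *dissipative* if its state is uniformly ultimately bounded. Precisely, for each compact set of data there is a ball which all solutions driven by such data enter for good, after a time depending only on a bound for $|z_0|$. It is *contracting* if, for some $\lambda<1$, any two solutions with the same data satisfy $|z_n-z'_n|\le \text{const}\cdot\lambda^n|z_0-z'_0|$.

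A contracting observer is dissipative. Indeed, comparing the solutions started from $0$ at consecutive times bounds $|z_n|$ by a constant times $\lambda^n|z_0|+(1-\lambda)^{-1}\sup|F(0,u,y)|$.

**Theorem 1.** *For each integer $K\ge8$ there is a family $\mathcal P_K$ of smooth periodic motions, all $(L,\mu)$-observable with $L\le CK$ and $\mu\ge K^{-CK}$, with the following property. For every dissipative observer of order*

$$N\le \frac{K}{32\log_2K}$$

*there are two motions in $\mathcal P_K$, whose gyroscope biases differ by at least $B/3$, and an initial state $z_0$ from which both motions produce the same sequence $(z_n)_{n\ge0}$.*

*Hence no dissipative observer converges from every initial state along every uniformly observable motion. If the observer is contracting and $H$ is continuous, then along one of the two motions it fails from every initial state.*

The proof has three steps. We construct motions that produce identical fixes, so that the bias is revealed only by the accelerometer record. We then encode this record by points on spheres. Finally, we find a periodic observer trajectory that does not react when these points are replaced by their antipodes.

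**First**, we construct the motions. Put

$$
T=\lceil 2\pi K/B\rceil,\qquad \beta_k=\frac{2\pi k}{T}\quad(1\le k\le K),\qquad M=\lfloor3\log_2K\rfloor+1,\qquad L_0=2M+13 .
$$

Then $0<\beta_k\le B$ and $L_0\le T$. Also $|\beta_k-\beta_l|\ge B/3$ whenever $|k-l|\ge K/2$.

Identify the horizontal plane with $\mathbb C$, and let $Z(\psi)$ be the rotation by $\psi$ about $e_3$. A motion *of index $k$* starts at rest at the origin and has

$$
\omega=0,\qquad \gamma=ge_3+a(t),\qquad b=\beta_ke_3,\qquad c=0,\qquad R(t)=Z(\beta_kt).
$$

For a horizontal signal $a$ on $[0,1]$, let $\tilde a(\beta)=\int_0^1e^{i\beta s}a(s)\,ds$. Suppose the heading during this interval is $\psi+\beta s$ and the vehicle starts at rest. Its changes in velocity and position are then

$$
e^{i\psi}\,\tilde a(\beta)\qquad\text{and}\qquad e^{i\psi}\,(\tilde a+i\tilde a')(\beta). \tag{4}
$$

Let $\varphi$ be the multiple of $e^{-1/(s(1-s))}$ on $(0,1)$ with integral one. Cauchy's estimates give $|\varphi^{(m)}|\le C^{m+1}(m!)^2$. Moreover $\operatorname{Re}\tilde\varphi(\beta)\ge\cos1$ for $|\beta|\le1$.

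For a polynomial $p$, the signal $p(i\,d/ds)\varphi$ has transform $p\tilde\varphi$. Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials of the nodes $\beta_1,\dots,\beta_K$. We may therefore define signals $\eta_0,\dots,\eta_K$ by

$$
\tilde\eta_0(\beta)=\tilde\varphi(\beta)\prod_{m=1}^K(\beta-\beta_m)^2,\qquad
\tilde\eta_l(\beta)=-i(\beta-\beta_l)\,\ell_l(\beta)^2\,\frac{\tilde\varphi(\beta)}{\tilde\varphi(\beta_l)} .
$$

The polynomials involved have degree at most $2K$, and the nodes are $2\pi/T$ apart. Hence all these signals are bounded by $K^{CK}$. For $0\le l\le K$ and $1\le k\le K$,

$$
\tilde\eta_l(\beta_k)=0,\qquad i\tilde\eta_l'(\beta_k)=\begin{cases}1&l=k,\\0&l\ne k.\end{cases} \tag{5}
$$

Thus $\eta_l$ moves a vehicle of index $l$ by one unit, from rest to rest. It returns a vehicle of any other index to rest at its starting point.

A *block* occupies an interval $[t_0,t_0+L_0]$ with $t_0$ an integer, and depends on an array $\kappa\in[0,1]^{M\times K}$. On $[t_0+n,t_0+n+1]$ the signal $a$ is given by the following table, and it is zero for all other $n$.

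| $n$ | signal $a$ | purpose |
|---|---|---|
| $3,\ 5$ | $+\epsilon\varphi'e_3,\ \ -\epsilon\varphi'e_3$ | determines the vertical |
| $7$ | $\epsilon\eta_0$ | forces the turn rate onto a node |
| $9,\ 11$ | $\pm\,\epsilon\sum_{l=1}^K e^{-i\beta_l(t_0+n)}\eta_l$ (plus, then minus) | determines the heading |
| $11+2j,\ \ 1\le j\le M$ | $\epsilon\sum_{l=1}^K\kappa_{jl}\,\eta_l$ | eliminates the wrong nodes |

We take $\epsilon=K^{-CK}$ small enough that $|a|\le1/2$. The intervals in the last row are called *code intervals*. The array $\kappa$ *selects $k$* if its $k$th column is zero and every other column contains an entry equal to $1$.

We define two families, with $k$ ranging over $1,\dots,K$.

- $\mathcal P_K$ consists of the motions of index $k$ with a block at each multiple of $T$ and $a=0$ between blocks. All blocks use the same array, which selects $k$.
- $\mathcal A_K$ consists of the motions of index $k$ with a block at each multiple of $L_0$. The arrays may vary from block to block, but each selects $k$.

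By (4) and (5), the velocity vanishes at every integer time in both families, and

$$
y_{t_0+4}=y_{t_0+5}=\epsilon e_3,\qquad y_{t_0+10}=y_{t_0+11}=\epsilon e_1,\qquad y_n=0\ \text{ otherwise}. \tag{6}
$$

In particular the bounds defining a motion hold, and the fixes depend neither on $k$ nor on the arrays. Since $\beta_lT\in2\pi\mathbb Z$, the motions of $\mathcal P_K$ and their inputs are $T$-periodic.

**Lemma 1.** *The motions of $\mathcal P_K$ are $(2T,K^{-CK})$-observable, and those of $\mathcal A_K$ are $(2L_0,K^{-CK})$-observable.*

*Proof.* Each window contains a whole block. Over a time $L$, forward or backward, the flow of (1) magnifies differences by at most $CL^3$. So it suffices to estimate the state error at the start of a block.

Measure time from that instant. Let $x'$ be a competing solution, with initial values $R',v',r',b',c'$, and let $\rho$ be its largest discrepancy with the fixes of the block. Write $O(\rho)$ for a quantity of size at most $K^{CK}\rho$. Dividing by $\epsilon$ preserves this class.

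Put $\Omega=R'b'$ and $f=R'(ge_3+c')$, so that

$$\ddot r'=e^{t[\Omega]_\times}(f+R'a)-ge_3 .$$

The second differences

$$
\Delta_n=r'(n+1)-2r'(n)+r'(n-1)=\int_{-1}^1(1-|s|)\,\ddot r'(n+s)\,ds
$$

agree with those of (6) to within $4\rho$.

*(i) Background.* The part of $\Delta_n$ not involving $a$ is

$$
\sigma_n=e^{n[\Omega]_\times}Sf-ge_3,\qquad S=\int_{-1}^1(1-|s|)e^{s[\Omega]_\times}ds .
$$

Since $a=0$ on $[0,3]$, we have $|\sigma_1|,|\sigma_2|\le4\rho$. The norm of $\sigma_{n+1}-\sigma_n$ does not depend on $n$. Hence $\sigma_n=O(\rho)$ throughout the block.

*(ii) Vertical.* Let $J=\int_0^1(1-s)\varphi'(s)e^{s[\Omega]_\times}ds$. The values of $\Delta_3$ and $\Delta_5$ give

$$
e^{3[\Omega]_\times}JR'e_3=e_3+O(\rho),\qquad e^{5[\Omega]_\times}JR'e_3=e_3+O(\rho). \tag{7}
$$

As $|\Omega|\le1$, it follows that

$$|\Omega\times e_3|\le|e^{2[\Omega]_\times}e_3-e_3|=O(\rho).$$

So $\Omega=\beta e_3+O(\rho)$ with $|\beta|\le1$. We replace $\Omega$ by $\beta e_3$ in all formulas, at a cost $O(\rho)$.

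Now $S$ and $J$ fix $e_3$. On the horizontal plane they multiply by

$$
\int_{-1}^1(1-|s|)\cos\beta s\,ds\qquad\text{and}\qquad\int_0^1\varphi(s)e^{i\beta s}\big(1-i\beta(1-s)\big)ds .
$$

Both numbers have real part at least $\cos1$, so $S$ and $J$ have bounded inverses. From (7) and $\sigma_1=O(\rho)$ we obtain $R'e_3=e_3+O(\rho)$ and $f=ge_3+O(\rho)$. Consequently, for some $\psi'$,

$$
R'=Z(\psi')+O(\rho),\qquad c'=O(\rho),\qquad b'=\beta e_3+O(\rho).
$$

For a horizontal signal $a$ on $[n,n+1]$, with no signal on the two adjacent intervals, we now have

$$
\Delta_n=e^{i(\psi'+\beta n)}(\tilde a+i\tilde a')(\beta)+O(\rho),\qquad
\Delta_{n+1}=-ie^{i(\psi'+\beta n)}\tilde a'(\beta)+O(\rho). \tag{8}
$$

*(iii) Nodes.* Taking $n=7$ in (8) shows that $\tilde\eta_0(\beta)$ and $\tilde\eta_0'(\beta)$ are $O(\rho)$. Let $\beta_l$ be a node nearest to $\beta$, and write $\tilde\eta_0=(\beta-\beta_l)^2G$. All other nodes are at distance at least $\pi/T$ from $\beta$. Hence $|G(\beta)|^{-1}$ and $|G'(\beta)/G(\beta)|$ are at most $K^{CK}$. The identity

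$$2(\beta-\beta_l)G=\tilde\eta_0'-\tilde\eta_0\,G'/G$$

then gives $\beta=\beta_l+O(\rho)$.

*(iv) Index.* By (5) and (8), the code intervals give $\kappa_{jl}=O(\rho)$ for every $j$. If $l\ne k$, one of these entries equals $1$, so that $1=O(\rho)$. In either case $\beta=\beta_k+O(\rho)$.

*(v) Heading.* Taking $n=9$ gives $e^{i(\psi'-\beta_kt_0)}=1+O(\rho)$. So $R'$ is within $O(\rho)$ of the true attitude.

The first two fixes now determine $r'$ and $v'$ to within $O(\rho)$. ∎

**Second**, we let each row of the array depend on a point of the sphere $S^N$. The aim is that, whatever these points are, changing their signs can select most indices.

**Lemma 2.** *Let $1\le N<K$. There are continuous maps $\kappa_1,\dots,\kappa_M:S^N\to[0,1]^K$ with the following property. For any $\xi_1,\dots,\xi_M\in S^N$, all but at most $3NM$ indices $k$ are selected by the array with rows $\kappa_j(s_j\xi_j)$, for some signs $s_1,\dots,s_M$ depending on $k$.*

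*Proof.* Let $p_\xi$ be the polynomial of degree at most $N$ with coefficient vector $\xi\in S^N$, and put $\operatorname{sgn}0=1$. The sequence $\operatorname{sgn}p_\xi(k)$, $1\le k\le K$, changes sign at most $N$ times. Up to an overall sign, there are at most $K^N$ such sequences.

Choose independent uniform signs $\chi_{jk}$, and give the index $k$ the word

$$
w_k=\big(\chi_{jk}\operatorname{sgn}p_{\xi_j}(k)\big)_{j=1}^M\in\{\pm1\}^M .
$$

Call $k$ a *repeat* if $w_k=w_l$ for some $l<k$. For fixed sign sequences, the words are independent and uniform. Given the earlier words, $k$ is a repeat with probability at most $K2^{-M}$. Since $2^M>K^3$, the probability of at least $NM$ repeats is at most

$$
\binom K{NM}(K2^{-M})^{NM}<K^{-NM}.
$$

Changing the overall sign of a sequence does not affect repeats, so there are at most $K^{NM}$ cases to consider. We can therefore fix $\chi$ so that there are fewer than $NM$ repeats for every $\xi_1,\dots,\xi_M$. Then fewer than $2NM$ indices share their word with another index.

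No $p_\xi$ vanishes at $N+1$ points. By compactness there is $\delta>0$ such that, for every $\xi$, at most $N$ indices satisfy $|p_\xi(k)|<\delta$. Define

$$
\kappa_j(\xi)_k=\min\big\{1,\ \max\{0,\ 1-\chi_{jk}\,p_\xi(k)/\delta\}\big\}.
$$

All but at most $3NM$ indices $k$ have an unshared word and satisfy $|p_{\xi_j}(k)|\ge\delta$ for every $j$. For such a $k$, take $(s_j)=w_k$. Then $\chi_{jk}p_{s_j\xi_j}(k)\ge\delta$ for all $j$, so column $k$ is zero.

For $l\ne k$, the words $w_l$ and $w_k$ differ in some place $j$. There $\chi_{jl}p_{s_j\xi_j}(l)\le0$, so the entry $(j,l)$ equals $1$. ∎

**Third**, we find a periodic observer trajectory that is insensitive to all the signs.

**Lemma 3.** *Let $F_1,\dots,F_T:\mathbb R^N\times S^N\to\mathbb R^N$ be continuous. Suppose that the system obtained by applying them cyclically, with arbitrary parameters in $S^N$, is uniformly ultimately bounded. Then there are $z_0,\dots,z_T$ with $z_T=z_0$, and $\xi_1,\dots,\xi_T\in S^N$, such that*

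$$
z_n=F_n(z_{n-1},\xi_n)=F_n(z_{n-1},-\xi_n),\qquad 1\le n\le T .
$$

*Proof.* Given $z_0=z$ and $\xi_1,\dots,\xi_T$, define successively

$$
z_n=\tfrac12\big(F_n(z_{n-1},\xi_n)+F_n(z_{n-1},-\xi_n)\big),\qquad
d_n=F_n(z_{n-1},\xi_n)-F_n(z_{n-1},-\xi_n).
$$

Each $z_n$ is even in every $\xi_i$. So $\Psi=z_T$ is a continuous function on $\mathbb R^N\times\mathbb P$, where $\mathbb P=(\mathbb{RP}^N)^T$.

Each $d_n$ is odd in $\xi_n$ and even in the other variables. So $d=(d_1,\dots,d_T)$ is a section, depending on $z$, of a vector bundle over $\mathbb P$ of rank $NT=\dim\mathbb P$. Another section of this bundle lists the first $N$ coordinates of each $\xi_n$, and it has exactly one zero, which is transverse. By Fact B, every transverse section has an odd number of zeros.

Let
$$\mathcal T(z)=\{\Psi(z,p):\ d(z,p)=0\}.$$
We must find $z\in\mathcal T(z)$. Since $\mathbb P$ is compact, $\mathcal T$ maps compact sets to compact sets, and $\{z:\mathcal T(z)\subset O\}$ is open whenever $O$ is open.

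Where $d=0$, the averaged recursion is a true trajectory. Hence there is $\rho_0$ such that all large iterates of $\mathcal T$ map any given bounded set into $\{|z|\le\rho_0\}$. Let $O^*$ be the open ball of radius $\rho_0+\tfrac12$.

*A trapping region.* Let $X_0$ be the closed ball of radius $\rho_0+1$, and choose $m\ge1$ with $\mathcal T^m(X_0)\subset O^*$. Let $X_{i+1}$ be the closed $\varepsilon$-neighborhood of $\mathcal T(X_i)$. For small $\varepsilon$ we have $X_m\subset O^*$. Then $X=X_0\cup\dots\cup X_{m-1}$ satisfies $\mathcal T(X)\subset\operatorname{int}X$.

Choose a compact smooth domain $U\subset X$ whose interior contains $\mathcal T(X)$ and the closure of $O^*$. Let $V$ be the double of $U$, a closed $N$-manifold, and regard $U$ as one half of $V$. Extend $d$ and $\Psi$ to $V\times\mathbb P$ by folding $V$ onto $U$. Then

$$
\mathcal T(V)\subset\operatorname{int}U,\qquad \mathcal T^{m'}(V)\subset O^*\quad\text{for some }m'. \tag{9}
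$$

Suppose that $\mathcal T$ has no fixed point in $V$. By compactness, this property and (9) survive a small uniform perturbation of $d$. We may therefore assume that $d$ is smooth and transverse to zero. Its zero set $\Gamma$ is then a closed $N$-manifold, carrying two maps to $V$: the projection $\pi$ and the map $\Psi$. Every regular value of $\pi$ has an odd number of preimages.

*A trace computation.* Consider $\Theta=\Psi_*\pi^!$ on $H_*(V;\mathbb Z_2)$, as in Fact C. Put $O_{m'}=O^*$ and, going backward,

$$O_i=\{w\in V:\mathcal T(w)\subset O_{i+1}\}.$$

These sets are open, and $O_0=V$ by (9). If a class is carried by $O_i$, its image under $\Theta$ is carried by $O_{i+1}$. So the image of $\Theta^{m'}$ is carried by the ball $O^*$.

Let $e:H_*(V;\mathbb Z_2)\to\mathbb Z_2$ count points in degree zero and vanish in positive degrees. The odd number of preimages gives $e\Theta=e$. A class carried by a ball and annihilated by $e$ is zero, so $\Theta$ is nilpotent on $\ker e$. Therefore $\operatorname{tr}\Theta=1$.

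By Fact C, $\pi$ and $\Psi$ agree at some point of $\Gamma$. This gives a fixed point of $\mathcal T$, a contradiction. Any fixed point in $V$ lies in $U$ by (9), and so is a fixed point of the original map. ∎

*Proof of Theorem 1.* Observability is Lemma 1. Feed the observer the fixes (6) and the records of one block per period $T$. Let $F_n$ be its update over the $n$th interval of the period. On the $j$th code interval, take row $j$ of the array to be $\kappa_j(\xi)$ from Lemma 2. On the other intervals, $F_n$ does not depend on $\xi$.

These data form a compact set, so Lemma 3 applies. It gives a $T$-periodic observer trajectory, and a point $\xi_j$ for each code interval, such that the trajectory is unchanged by any choice of signs $s_j\xi_j$.

Since $M\le4\log_2K$, we have $3NM\le3K/8$. By Lemma 2, at least $5K/8$ indices can be selected by a choice of signs. Two of them satisfy $|k-l|\ge K/2$. The corresponding motions belong to $\mathcal P_K$, their biases differ by at least $B/3$, and both produce the periodic observer trajectory. The estimates therefore cannot converge along both. As $K/\log_2K\to\infty$, this applies to every order $N$.

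If the observer is contracting, all its solutions along either motion approach this periodic trajectory. If $H$ is also continuous, the estimates approach one periodic sequence, which cannot converge to both biases. ∎

**Extension 1.** The headings of the two motions separate at a rate between $B/3$ and $1$ radian per fix. So the conclusion also holds for observers that only estimate attitude.

**Extension 2.** The proof allows $F$ to be $T$-periodic. We may therefore add any $T$-periodic measurement that takes the same values on all of $\mathcal P_K$. Examples are velocity fixes, the direction of the vertical in body coordinates, distances to fixed reference points at the sampling instants, and an exact attitude fix once per period.

**Extension 3.** Observers whose state lies in a closed convex set, such as a cone of information matrices, are included. It suffices to compose $F$ with the projection onto that set.

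## 3 Extensions of the Basic Result

Section 3.1 drops time invariance and dissipativity, and obtains a bound on settling time. Section 3.2 constructs a contracting observer for given $L$ and $\mu$. Sections 3.3 and 3.4 show that Theorem 1 fails without the unknown gyroscope bias, and also without time invariance.

### 3.1 Time-Varying Observers

Allow $F$ and $H$ in (3) to depend on $n$, with each $F_n$ continuous. The state may range over any subset of $\mathbb R^N$, and the designer may choose $z_0$. This includes observers with states on $SO(3)$.

**Theorem 2.** *Let $K\ge8$. Consider any such observer, any $z_0$, and any integer $\tau\ge1$ with $N(\tau+L_0)\le K/4$. There are two motions in $\mathcal A_K$, whose gyroscope biases differ by at least $B/3$, that produce the same $z_0,\dots,z_\tau$. These motions are $(L,\mu)$-observable with $L\le C\log K$ and $\mu\ge K^{-CK}$.*

*Proof.* Run the observer through $\lceil\tau/L_0\rceil$ consecutive blocks, with the fixes (6). On reaching the $j$th code interval of a block, use row $\kappa_j(\xi)$. The next observer state is then a continuous function of $\xi\in S^N$ with values in $\mathbb R^N$. By Fact A, we can choose $\xi$ so that $\xi$ and $-\xi$ give the same state.

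The resulting trajectory is independent of all the signs. By Lemma 2, each block excludes at most $3NM$ indices from being selected. Since $L_0\ge2M$, the total number excluded is at most

$$
3NM\lceil\tau/L_0\rceil\le\tfrac32N(\tau+L_0)\le\tfrac38K .
$$

Two of the remaining indices differ by at least $K/2$. For each of them, choose the signs that select it in every one of these blocks, and continue afterwards with any array that selects it. Observability is Lemma 1. ∎

### 3.2 Known Observability Margin

The next observer stores inertial preintegrals [20] as polynomials in the gyroscope bias. Each polynomial is corrected to be exact at the current bias estimate. This correction makes the true motion a particular solution, as contraction arguments require.

**Theorem 3.** *Let $L\ge1$ and $0<\mu\le1$. Let $d$ be the least integer with $d!\ge C_0L^6/\mu$, where $C_0$ depends only on $B,D,g$. There is a contracting observer with Lipschitz readout, of order*

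$$
33L\binom{d+q}{q}+3(L+1)=O\big(L\log^q(2L/\mu)\big),
$$

*such that along every $(L,\mu)$-observable motion, and from every initial state,*

$$|\hat x_n-x(n)|\le4\cdot2^{-n/(L+1)}\qquad\text{for all }n>L .$$

*Proof.* On the $n$th interval, let $\dot Q=Q[\omega+b]_\times$ with $Q(0)=I$. Define

$$
I_n(b)=\Big(Q(1),\ \int_0^1Q\gamma,\ \int_0^1(1-s)Q\gamma,\ \int_0^1Q,\ \int_0^1(1-s)Q\Big)\in\mathbb R^{33}.
$$

The state $x(n+1)$ is determined by $x(n)$ and $I_n(b)$, through

$$
R^+=RQ(1),\qquad v^+=v+R\!\int_0^1\!Q(\gamma+c)-ge_3,\qquad r^+=r+v+R\!\int_0^1\!(1-s)Q(\gamma+c)-\tfrac g2e_3 . \tag{10}
$$

Let $I_n^d$ be the Taylor polynomial of $I_n$ of degree $d$ at $b=0$, and put $E_n=I_n-I_n^d$. The degree-$m$ part of $Q$ is an $m$-fold time-ordered integral in which $m$ factors $[b]_\times$ are separated by rotations. On the unit ball it is Lipschitz, in operator norm, with constant $1/(m-1)!$. Hence $E_n$ is Lipschitz on $\mathcal B$ with constant $\theta=C/d!$.

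*The recursion.* The state $z$ consists of the last $L+1$ fixes and the last $L$ polynomials

$$
P_n=I_n^d+E_n(\hat b_n). \tag{11}
$$

Here $\hat b_n$ is the projection onto $\mathcal B$ of the bias component of $H(z_n)$. Each step appends $P_n$ and $y_{n+1}$, and discards the oldest entries. Let $\|z\|$ be the largest of the norms $|y_i|$ and $\sup_{\mathcal B}|P_i|$.

*The readout.* For an $(L,\mu)$-observable motion and $n\ge L$, let $z_n^*$ be the stored data obtained by using the true bias in (11). Its polynomials satisfy $P_i^*(b)=I_i(b)$.

Compare two such windows $z^*$ and $z'^*$, taken from motions $x$ and $x'$, and index both by $0,\dots,L$. Then

$$
|I_i(b')-I_i'(b')|\le|P_i^*(b')-P_i'^*(b')|+|E_i(b')-E_i(b)|\le h,
\qquad h:=\|z^*-z'^*\|+\theta|b-b'| .
$$

Let $\bar x$ start from $x'(0)$ and be driven by the inputs of $x$. By (10), $|\bar x(i)-x'(i)|\le CL^3h$ throughout the window. So the positions of $\bar x$ differ from the fixes of $x$ by at most $CL^3h$. Applying (2) gives

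$$|x'(0)-x(0)|\le CL^3h/\mu .$$

Propagating to the end of the window, we obtain

$$
|x'(L)-x(L)|\le\Lambda\big(\|z^*-z'^*\|+\theta\,|x'(L)-x(L)|\big),\qquad \Lambda=CL^6/\mu .
$$

Choose $C_0$ so that $\Lambda\theta\le1/20$. The map $z_n^*\mapsto x(n)$ is then well defined and $2\Lambda$-Lipschitz on the set of all such windows. Extend each of its 21 components by Fact D. This gives a $10\Lambda$-Lipschitz map $H$ on the whole state space.

*Contraction.* Take two solutions with the same data, consistent or not. Their new fixes agree. By (11), their new polynomials differ by at most

$$10\Lambda\theta\,\|z_n-z_n'\|\le\tfrac12\|z_n-z_n'\| .$$

Thus $\|z_n-z'_n\|$ never increases, and it is at least halved every $L+1$ steps.

*Convergence.* Since $H(z_n^*)=x(n)$, the sequence $z_n^*$ is a solution of the observer for $n\ge L$. After $L+1$ steps every initial entry has been discarded, so $\|z_{L+1}-z_{L+1}^*\|\le2\theta$. Contraction and the bound $10\Lambda\cdot2\theta\le1$ give the stated estimate. ∎

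Theorems 1 and 3 show that the least order of a globally convergent dissipative observer is finite for each $(L,\mu)$, but has no bound independent of $(L,\mu)$.

For a single uncertain axis, Theorems 2 and 3 nearly match. Take $q=1$, and take $L=2L_0$ and $\mu=K^{-CK}$ as in Lemma 1. Call $\tau$ the settling time if it is the first instant from which the bias error stays below $B/6$ on every $(L,\mu)$-observable motion. Theorem 2 forces $N(\tau+L_0)>K/4$. Theorem 3 has $d=O(K)$, and achieves $N=O(K\log K)$ with $\tau=O(\log K)$. The least possible value of $N\tau$ is therefore

$$
K^{1+o(1)}=\big(\log(1/\mu)\big)^{1+o(1)} .
$$

### 3.3 Known Gyroscope Bias

Suppose now that $b$ is known, so that $\mathcal B$ is replaced by $\{b\}$ in (2), while $c$ remains unknown. Linear embedding followed by least squares, in the manner of [4, 5], then gives what Theorem 1 forbids.

**Proposition 1.** *If $b$ is known, one contracting observer of order $946$ converges exponentially, from every initial state, along every uniformly observable motion.*

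*Proof.* By (10), the vector $\zeta(x)=(1,R,R\otimes c,v,r)\in\mathbb R^{43}$ obeys a linear recursion $\zeta_{n+1}=\Phi_n\zeta_n$, with $\Phi_n$ determined by $u_n$ and $b$. These matrices are block triangular, with three orthogonal diagonal blocks. Products of $j$ of them, and the inverses of these products, have norm at most $C(1+j)^2$.

Write $r-y=Y(y)\zeta(x)$, where $Y(y)$ is a $3\times43$ matrix. The observer state is a symmetric $43\times43$ matrix, updated by

$$
W_{n+1}=\tfrac12\,\Phi_n^{-T}W_n\Phi_n^{-1}+Y(y_{n+1})^TY(y_{n+1}). \tag{12}
$$

This recursion is contracting. Let $\hat x_n$ minimize $\zeta^TW_n\zeta$ over the compact set of admissible states.

For the solution $x'$ passing through an admissible state at time $n$,

$$
\zeta(x'(n))^TW_n\,\zeta(x'(n))=\sum_{i=1}^n2^{i-n}|r'(i)-y_i|^2+O\big(n^42^{-n}|W_0|\big). \tag{13}
$$

The sum vanishes for the true motion, so it is exponentially small for the minimizer. Applying (2) to the last $L+1$ fixes gives the result. ∎

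### 3.4 Scheduled Search

With an unknown $b$, a time-varying observer can test candidate biases one after another. The following is a sequential form of the multi-observer approach of [21].

**Proposition 2.** *There is a continuous time-varying observer of order $1899$ that converges, from every initial state, along every uniformly observable motion.*

*Proof.* In sweep $s=1,2,\dots$, go through a fixed $1/s$-net of $\mathcal B$ with at most $Cs^3$ points. For each candidate $b'$, reset one copy of (12) to zero and run it for $s$ steps with bias $b'$. Let $m(b')$ be the minimum of the resulting form $\zeta^TW\zeta$ over admissible states. This minimum is continuous in $W$.

For $s>L$, (2) and (13) give

$$
2^{-L}\mu^2|b'-b|^2\le m(b')\le C|b'-b|^2 .
$$

The upper bound is obtained by evaluating the form at the true current state. The position error $j$ steps earlier is then at most $Cj^3|b'-b|$.

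During the sweep, accumulate $\sum e^{-sm(b')}b'$ and $\sum e^{-sm(b')}$. At its end, divide the first sum by the larger of the second sum and $1/2$. Project the result onto $\mathcal B$, store it as $\hat b$, and reset the sums.

The nearest candidate has weight at least $e^{-C/s}$. The candidates outside any fixed neighborhood of $b$ have total weight tending to zero. Hence $\hat b\to b$.

Run a second copy of (12) with the current $\hat b$. By dominated convergence, its difference from the copy run with the true $b$ tends to zero. By (13) and (2), its minimizer converges to the true state. The order is $2\cdot946+3+1+3=1899$. ∎

## 4 Example

Take $K=2^{30}$, so that $M=91$ and $L_0=195$. By Theorem 1, no dissipative time-invariant observer with at most $10^6$ states converges globally on all of $\mathcal P_K$. The scheduled observer of Section 3.4 does so with $1899$ states.

On $\mathcal A_K$, any $391$ consecutive fixes, together with the inertial record, determine the state. Yet by Theorem 2, every continuous observer with $1899$ states confuses some two of these motions for more than $141{,}000$ fixes.

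The margins in this example are far below the resolution of any sensor. Theorem 3 shows that small margins are unavoidable in such examples. For a fixed window, an order $N$ can only be forced by a margin that is exponentially small in $N^{1/q}$.

## 5 Concluding Remarks

With discrete position fixes, an unknown gyroscope bias changes which observer guarantees are possible. A continuous design on $\mathbb R^N$ cannot be at once time-invariant, dissipative, and globally convergent along all uniformly observable motions. Restricting the observability window and margin restores contraction, at a cost polylogarithmic in the margin.

Some cases remain outside these results. For observers that are not contracting, Theorem 1 exhibits one bad initial state, and so does not exclude almost global convergence. Neither lower bound covers discontinuous switching. The readout in Theorem 3 comes from a Lipschitz extension, and we make no claim about its computational cost. Finally, for three uncertain axes and the windows of Section 3.2, the exponent of $\log(1/\mu)$ in the optimal product of order and settling time is only shown to lie between $1$ and $3$.

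## Appendix

We use the following standard facts. Manifolds need not be connected or orientable, and homology has coefficients in $\mathbb Z_2$.

**Fact A** (Borsuk–Ulam [22]). A continuous map $S^N\to\mathbb R^N$ takes the same value at some pair of antipodal points.

**Fact B** (transversality [23]). Every continuous section of a smooth vector bundle over a closed manifold is a uniform limit of smooth sections transverse to zero. If the rank equals the dimension of the base, the parity of the number of zeros is the same for all transverse sections.

**Fact C** (Lefschetz coincidence theorem [22, Chapter VI]). Let $\pi,\Psi:\Gamma\to V$ be continuous maps between closed manifolds of the same dimension. Let $\pi^!:H_*(V)\to H_*(\Gamma)$ correspond to $\pi^*$ under Poincaré duality. If $\Psi_*\pi^!$ has nonzero trace, then $\pi$ and $\Psi$ agree at some point.

If $\pi$ is smooth, $\pi^!$ sends a regular value to the sum of its preimages. A class is *carried* by an open set $O$ if it comes from $H_*(O)$. In that case its image under $\pi^!$ is carried by $\pi^{-1}(O)$. This follows from the duality between homology and compactly supported cohomology, since $\pi$ is proper.

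**Fact D** (McShane [24]). A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

## References

[1] W. Lohmiller and J.-J. E. Slotine, On contraction analysis for non-linear systems, *Automatica* 34 (1998).

[2] Y. Zhao and J.-J. E. Slotine, Discrete nonlinear observers for inertial navigation, arXiv (2004); *Systems & Control Letters* 54 (2005).

[3] S. P. Bhat and D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, *Systems & Control Letters* 39 (2000).

[4] P. Batista, C. Silvestre and P. Oliveira, A GES attitude observer with single vector observations, *Automatica* 48 (2012).

[5] C. Liu and Y. Shen, Global observer design for a class of linear observed systems on groups, arXiv:2507.18493.

[6] P. van Goor, T. Hamel and R. Mahony, Constructive equivariant observer design for inertial navigation, arXiv:2308.11124.

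[7] A. Fornasier, Y. Ng, R. Mahony and S. Weiss, Equivariant filter design for inertial navigation systems with input measurement biases, arXiv:2202.02058.

[8] S. Berkane and A. Tayebi, Nonlinear estimation for position-aided inertial navigation systems, arXiv:2103.13955.

[9] H. F. Grip, T. I. Fossen, T. A. Johansen and A. Saberi, Globally exponentially stable attitude and gyro bias estimation with application to GNSS/INS integration, *Automatica* 51 (2015).

[10] D. E. Chang and T. Lee, A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body, arXiv:1805.04863.

[11] A. Barrau and S. Bonnabel, The geometry of navigation problems, arXiv:2201.04426.

[12] V. Andrieu and L. Praly, On the existence of a Kazantzis–Kravaris/Luenberger observer, *SIAM J. Control Optim.* 45 (2006).

[13] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, *Systems & Control Letters* 3 (1983).

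[14] R. A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989).

[15] L. Guth, Polynomial partitioning for a set of varieties, *Math. Proc. Cambridge Philos. Soc.* 159 (2015).

[16] H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM* 27 (1980).

[17] J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, *Phys. Rev. A* 73 (2006).

[18] F. E. Browder, On a generalization of the Schauder fixed point theorem, *Duke Math. J.* 26 (1959).

[19] P. E. Moraal and J. W. Grizzle, Observer design for nonlinear systems with discrete-time measurements, *IEEE Trans. Automat. Control* 40 (1995).

[20] T. Lupton and S. Sukkarieh, Visual-inertial-aided navigation for high-dynamic motion in built environments without initial conditions, *IEEE Trans. Robotics* 28 (2012).

[21] M. S. Chong, D. Nešić, R. Postoyan and L. Kuhlmann, Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework, *IEEE Trans. Automat. Control* 60 (2015).

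[22] G. E. Bredon, *Topology and Geometry*, Springer, 1993.

[23] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[24] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934).
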